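\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ML}{\mathsf{ML}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\ite}{\mathrm{if}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\rin}{\mathit{in}}
\newcommand{\rst}{\mathit{st}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\word}[1]{\ulcorner #1\urcorner}
\newcommand{\blank}{{\sqcup}}
\newcommand{\start}{{\triangleright}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\Di}{\Diamond_\iota}

\title{The Succinctness Gap Between Finite Modal Bases Can Have Any Admissible Growth Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Growth Rates of Succinctness Gaps}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider extensions of the basic modal logic $\mathbf K$ by finitely many definable connectives. We determine, up to a polynomial, all functions that occur as the optimal increase in formula (tree) size when one such logic is translated into another. They are the functions $2^{\Theta(h)}$ for which $h$ is \emph{admissible}: it is non-decreasing, at least logarithmic and computable in space $2^{O(h)}$, and $h(n)/n$ is non-increasing up to a constant factor. In particular, there are intermediate gaps such as $n^{\Theta(\log n)}$ and $2^{\Theta(\sqrt n)}$. Each admissible rate can be combined with each countable partial order. Whether one such logic has polynomial translations into another is undecidable, and in fact $\Sigma^0_2$-complete.
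\end{abstract}

\section*{Introduction}

In applications, modal logic usually comes with additional connectives such as bi-implication, ``everybody knows'' or ``knows whether.'' These abbreviate modal formulas and so add no expressive power, but they can make formulas much shorter. After the lower bounds for temporal logics in~\cite{Wil99,AI03}, exponential savings were established for ``everybody knows'' in~\cite{FHIK13} and for the contingency operator in~\cite{DFHI14}. Schnoor~\cite{Sch14} proved that exponential savings can be arranged along any countable partial order, using logics that in general have infinitely many box operators. Berkholz, Kuske and Schwarz~\cite{BKS25} classified the logics that differ only in their finite, complete set of \emph{Boolean} connectives. In propositional logic all such sets are polynomially related~\cite{Pra75}, whereas in modal logic they form two classes with an exponential gap. Pfau~\cite{Pfa26} extended this gap to further classes of frames and to CTL. The general framework of connectives defined by modal formulas is surveyed in~\cite{BCGM26}.

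In all of these results on abbreviations, the cost of eliminating a connective is either polynomial or exponential. Is this always so, or can the best translation have size, say, $2^{\sqrt n}$? Which functions occur? And is there an effective criterion, like the one in~\cite{BKS25}, that tells from the definitions of the connectives whether a polynomial translation exists?

To make this precise, call a finite set of connectives definable in $\mathbf K$ a \emph{basis}. Let $\gap_{F,G}(n)$ be the size needed, in the worst case, to express a formula of size at most $n$ over the basis $F$ by a formula over the basis $G$. The standard connectives are available on both sides.

We answer all three questions. Our main theorem describes the functions $\gap_{F,G}$ completely, up to a polynomial: three simple necessary conditions turn out to be sufficient. For example, eliminating a single unary connective can cost exactly $2^{\Theta(n^\alpha)}$ for any rational $\alpha\in(0,1)$. We know of no earlier example in the literature of two bases whose gap is superpolynomial and subexponential. We further show that the succinctness theorem of~\cite{Sch14} has an analogue for every possible rate, with three connectives per logic. Finally, we show that no effective criterion exists, and determine the exact degree of undecidability.

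The obstacle to intermediate growth is that hard formulas tend to compose. If a formula needs two copies of one of its arguments, then nesting it $j$ times should need $2^j$ copies. We construct bases in which \emph{any} $m$ nested operators can be passed with a single doubling. The price is an overhead polynomial in $m$ and in the running time $T(m)$ of an alternating Turing machine of our choice, and an overhead of this kind cannot be avoided. Roughly, the gap then is the minimum of $2^{n/m}\cdot T(m)$ over all $m$. Alternating polynomial time equals polynomial space, which is also the resource that suffices to compute a gap. This is why the description is exact.

Several ingredients are known. Copying only the smaller arguments of a connective, and the exponential lower bound for nested bi-implications, come from~\cite{BKS25}. Simulating several modalities by one goes back to~\cite{Tho74}, and simulating machines by substitution instances of modal axioms is a standard method~\cite{CZ97,WZ08}. The form of the main theorem is inspired by the description of Dehn functions of groups through running times in~\cite{SBR02}. The new ingredient is a translation that carries \emph{masked} truth values through a formula and corrects the mask only where it can exhibit a violated axiom.

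Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the main results. In Section~\ref{sec:machines} we associate a basis with every machine. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and the lower bound for these bases, and Section~\ref{sec:appl} applies them. Section~\ref{sec:concl} concludes. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

The formulas of basic modal logic $\ML$ are built from an infinite set of variables and $\top$ with $\neg$, $\vee$, $\wedge$ and $\Diamond$. They are evaluated as usual in Kripke models with one accessibility relation. We write $\varphi\models\psi$ and $\varphi\equiv\psi$ for implication and equivalence in all worlds of all models. The symbols $\bot$, $\to$, $\leftrightarrow$, $\Box$ and
\[
\varphi\oplus\psi:=(\varphi\wedge\neg\psi)\vee(\neg\varphi\wedge\psi),\qquad
\ite(\alpha,\varphi,\psi):=(\alpha\wedge\varphi)\vee(\neg\alpha\wedge\psi)
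\]
are shorthand and are always written out when we measure size. In particular, $\varphi\oplus\psi$ contains two copies of $\varphi$.

\begin{definition}
A \emph{connective} of arity $r$ is an $\ML$-formula $\gamma(x_1,\dots,x_r)$ with no variables other than $x_1,\dots,x_r$. A \emph{basis} is a finite set $F$ of connectives. The logic $\ML[F]$ extends $\ML$ by an $r$-ary symbol for each $r$-ary $\gamma\in F$. The formula $\gamma(\varphi_1,\dots,\varphi_r)$ has the meaning of the result of substituting each $\varphi_i$ for $x_i$.
\end{definition}

The \emph{size} $|\varphi|$ is the number of nodes of the syntax tree, where a symbol from $F$ is one node. The \emph{modal depth} of $\varphi$ is that of its expansion into $\ML$; for a fixed basis it is $O(|\varphi|)$. All logics $\ML[F]$ are equally expressive.

\begin{definition}
For bases $F,G$ and $n\ge1$, let $\gap_{F,G}(n)$ be the least $s$ such that every $\ML[F]$-formula of size at most $n$ is equivalent to an $\ML[G]$-formula of size at most $s$.
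\end{definition}

In the terminology of~\cite{Sch14}, $\ML[F]\le_{poly}\ML[G]$ says that $\gap_{F,G}$ is polynomially bounded, and $\ML[F]$ is exponentially more succinct than $\ML[G]$ if $\gap_{F,G}(n)=2^{\Omega(n)}$. Logarithms are binary, and $\Omega$ and $\Theta$ refer to all sufficiently large $n$.

\section{Main Results}\label{sec:main}

\subsection{Growth Rates}

Succinctness is customarily measured up to a polynomial. We therefore ask for the exponent $\log\gap_{F,G}$ up to a constant factor.

\begin{definition}
A function $h$ from positive integers to positive integers is \emph{admissible} if
\begin{description}
\item[(H1)] $h$ is non-decreasing and $h(n)\ge\log n$,
\item[(H2)] there is a constant $C$ with $h(n')/n'\le C\cdot h(n)/n$ whenever $n\le n'$, and
\item[(H3)] $h(n)$ can be computed from $n$ in deterministic space $2^{O(h(n))}$.
\end{description}
\end{definition}

Let $\theta$ be the unary connective $x\oplus(\Diamond\Box\bot\wedge\Diamond\Diamond\top)$.

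\begin{theorem}\label{thm:rates}
For a function $g$ from positive integers to positive reals, the following are equivalent:
\begin{enumerate}
\item There are bases $F,G$ with $\gap_{F,G}=2^{\Theta(g)}$.
\item There is an admissible function $h$ with $g=\Theta(h)$.
\item There is a basis $G$ of two connectives such that $\gap_{F,G}=2^{\Theta(g)}$ both for $F=\{\theta\}$ and for $F=G\cup\{\theta\}$.
\end{enumerate}
\end{theorem}

Thus $n^{\Theta(\log\log n)}$, $n^{\Theta(\log n)}$, $2^{\Theta(n^\alpha)}$ for rational $\alpha\in(0,1]$, and $2^{\Theta(n/\log n)}$ are all gaps, even for one fixed source logic.

\subsection{Partial Orders}

The rate and the order in which the logics are arranged can be prescribed at the same time.

\begin{theorem}\label{thm:orders}
Let $h$ be admissible and let $(S,\le_S)$ be a countable partial order. There are bases $(F_s)_{s\in S}$ of three connectives each such that $\gap_{F_s,F_t}(n)=O(n)$ if $s\le_St$, and $\gap_{F_s,F_t}=2^{\Theta(h)}$ otherwise.
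\end{theorem}

For $h(n)=n$, this gives the succinctness orders of~\cite{Sch14} with finite bases and one modality, although our connectives are not boxes.

\subsection{Undecidability}

\begin{theorem}\label{thm:undec}
Given bases $F$ and $G$, each of the following questions is $\Sigma^0_2$-complete, even if $G$ has two connectives and $F=G\cup\{\theta\}$:
\begin{enumerate}
\item Is $\gap_{F,G}$ polynomially bounded?
\item Is $\gap_{F,G}(n)=2^{\Omega(n)}$?
\end{enumerate}
\end{theorem}

\section{Bases from Machines}\label{sec:machines}

\subsection{Alternating Machines}

A \emph{machine} $M$ has one two-way infinite tape, an accepting state different from the initial state, and a total transition function for each \emph{move} $v\in V:=\{0,1\}^2$. In each round Eve chooses the first bit of a move, Adam answers with the second, and $M$ takes the corresponding step. This is an ordinary one-tape alternating Turing machine in normal form: existential states ignore Adam's bit and universal states ignore Eve's.

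On input $m\ge1$, the cells $1,\dots,m$ contain $\one$, all others contain the blank $\blank$, and the head is on cell $0$. Let $T(m)$ be the least number of rounds within which Eve can force the accepting state, and $T(m)=\infty$ if there is none. Put $\hat T(m):=\max\{T(1),\dots,T(m)\}$.

Configurations are written over the alphabet $\Gamma$ of tape symbols and pairs of a state and a tape symbol. A letter is \emph{accepting} if it contains the accepting state, and $\start$ is the pair of the initial state and $\blank$. For each move $v$ there is a rule $\lambda_v\colon\Gamma^3\to\Gamma$ that gives the new letter of a cell from the old letters of its left neighbour, itself and its right neighbour. For a finite or infinite word $w=a_0a_1\dots$, put
\[
\Lambda_v(w):=\lambda_v(a_1,a_2,a_3)\,\lambda_v(a_2,a_3,a_4)\,\lambda_v(a_3,a_4,a_5)\dots
\]
This map has the following \emph{window property}. If $w$ lists the cells $i,\dots,i'$ of a configuration, where $i'$ may be $\infty$, then $\Lambda_v(w)$ lists the cells $i+2,\dots,i'-1$ after the move $v$. The left end of the window thus moves faster than the head.

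\subsection{Marks and Axioms}

For $i\ge0$, the \emph{mark} $\kappa_i$ is the variable-free formula
\[
\kappa_i:=\Diamond(\Diamond^i\top\wedge\Box^{i+1}\bot)\wedge\Diamond^{i+2}\top.
\]
Put $c:=\kappa_0$, so that $\theta(x)\equiv x\oplus c$. We assign further, pairwise different marks of even index to the names $\iota$ and $\cell$, to the letters of $\Gamma$, and to the \emph{link names} $\rin$, $\rst$, $u$, $t$ and $v\in V$. In formulas, a name stands for its mark. A world that satisfies $\iota$ is \emph{inner}, and $\Di\varphi:=\Diamond(\iota\wedge\varphi)$. For a link name $r$, put
\[
\dia r\varphi:=\Diamond(r\wedge\Diamond(\cell\wedge\varphi)),\qquad [r]\varphi:=\neg\dia r\neg\varphi.
\]
In every model these are the diamond and the box of a binary relation, whose pairs we call \emph{$r$-steps}. We define $\dia*$ by the same formula, with $*$ the disjunction of $t$ and all $v\in V$. Note that $\dia*\varphi$ contains $\varphi$ only once.

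The intention is that a world represents a word, a $t$-step removes its first letter, and a $v$-step applies $\Lambda_v$. Let $B(z)$ be the conjunction of the following formulas, for all $e\in\{0,1\}$, $v\in V$ and $a,a',a''\in\Gamma$:
\begin{description}
\item[(B1)] $\dia t\top\wedge(\dia{e0}\top\vee\dia{e1}\top)$,
\item[(B2)] $[t]a\wedge[t]^2a'\wedge[t]^3a''\to[v]\lambda_v(a,a',a'')$,
\item[(B3)] $[t][v]z\to[v][t]z$,
\item[(B4)] $\neg a$, if $a$ is accepting.
\end{description}
Informally, $B$ says that Adam can answer every move so that no accepting letter appears. Let $A(z)$ be the conjunction of:
\begin{description}
\item[(A1)] $\Di z\to\neg\Di\neg z$,
\item[(A2)] $c\to\iota\wedge\neg\Diamond\iota\wedge\dia\rin\top$,
\item[(A3)] $c\wedge\dia\rin z\to\dia\rin(\blank\wedge[t]z)$,
\item[(A4)] $\Di\dia\rin z\to\dia\rin(\one\wedge[t]z)$,
\item[(A5)] $\neg\iota\wedge\dia\rin z\to\dia\rst(\start\wedge[t]z)$,
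\item[(A6)] $\dia\rst z\to\dia\rst(\blank\wedge[t]z)$,
\item[(A7)] $\dia\rst z\vee\dia u\dia*z\to\dia uz$,
\item[(A8)] $[u]B(z)$.
\end{description}
Axioms (A2)--(A4) record the distance $k$ to a $c$-world as an input $\one^k$. By (A5)--(A8), a non-inner world at this distance claims that $M$ does not accept $k$. If the claim is false, then some instance of $A$ fails at that world. The size of the instances needed to expose the failure is governed by $T(k)$.

\subsection{The Connectives}

The basis $G_M$, which is computable from $M$, consists of
\begin{align*}
\flip(x,y,z,z')&:=x\oplus\big(y\wedge\neg A(z\oplus z')\big),\\
\step(x,y,z,z')&:=\ite\big(\Diamond(\neg\iota\wedge x),\ y,\ \Di(x\oplus z\oplus z')\oplus\Di(z\oplus z')\big).
\end{align*}
The first is an exclusive or that works only where an instance of $A$ fails. The second generalizes the diamond, since $\Diamond x\equiv\step(x,\top,\top,\top)$.

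A \emph{guard} is a Boolean combination of $\top$ and marks of odd index. For a guard $b$ let $\theta_b(x):=b\wedge\theta(x)$; we identify $\theta_\top$ with $\theta$. A pair $(F,F')$ of bases is an \emph{$M$-pair} if there are guards $b,b'$ such that some truth assignment to the marks satisfies $b\wedge\neg b'$, and
\[
\{\theta_b\}\subseteq F\subseteq G_M\cup\{\theta_b\},\qquad G_M\subseteq F'\subseteq G_M\cup\{\theta_{b'}\}.
\]
Taking $b=\top$ and $b'=\bot$ shows that $(\{\theta\},G_M)$ and $(G_M\cup\{\theta\},G_M)$ are $M$-pairs. Other guards are needed only for Theorem~\ref{thm:orders}. All our main results rest on the following trade-off.

\begin{theorem}\label{thm:tradeoff}
For every machine $M$ and every $M$-pair $(F,F')$ there is a constant $C$ such that for all $n,m,j\ge1$:
\begin{enumerate}
\item $\gap_{F,F'}(n)\le 2^{Cn/m}\cdot(n+m+\hat T(m))^C$,
\item $\gap_{F,F'}(8jm)\ge\min\{2^j,\,T(m)/C\}$.
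\end{enumerate}
\end{theorem}

\section{Upper Bounds by Masked Translations}\label{sec:upper}

In this section $m\ge1$ satisfies $\hat T(m)<\infty$. Constants and polynomials may depend on $M$, but not on $m$.

\subsection{Masks}

We first collect enough instances of $A$ to expose all false claims about the inputs $1,\dots,m$.

\begin{lemma}\label{lem:cert}
There is a finite set $X$ of $\ML$-formulas, of total size polynomial in $m+\hat T(m)$, such that the formulas
\[
\ok:=\bigwedge_{\chi\in X}A(\chi),\qquad \pi_0:=\ok\wedge c,\qquad \pi_{k+1}:=\ok\wedge\Diamond\pi_k
\]
satisfy $\pi_k\models\iota$ for $0\le k\le m$, and $\pi_k\models\neg c$ for $1\le k\le m$.
\end{lemma}

For $I\subseteq\{0,\dots,m\}$, the \emph{mask} $\mu_I$ is $\bigvee_{k\in I}\pi_k$, with $\mu_\emptyset=\bot$. By the lemma, masks are true in inner worlds only. Instead of a formula equivalent to $\varphi$, our translation produces one equivalent to $\varphi\oplus\mu_I$ for some $I$. Removing a mask doubles the size. However, $\flip$ can change it without copying wherever an axiom is known to fail.

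\begin{lemma}\label{lem:change}
Let $\xi,\nu,\nu',\chi_1,\dots,\chi_l$ be $\ML[G_M]$-formulas such that $\xi\equiv\varphi\oplus\nu$ and $A(\chi_1)\wedge\dots\wedge A(\chi_l)\models\nu\leftrightarrow\nu'$. Then $\varphi\oplus\nu'$ is equivalent to an $\ML[G_M]$-formula of size at most
$|\xi|+O\big(l\cdot(|\nu|+|\nu'|+\sum_i|\chi_i|)\big)$.
\end{lemma}

\subsection{The Translation}

The connective $\theta$ is absorbed into the mask, where it toggles the element $0$ of $I$. A diamond increases all elements of $I$ by one. When an element would exceed $m$, we remove the mask, at the cost of a doubling. Apart from this, only the smaller arguments of a connective are ever copied. This yields the first part of Theorem~\ref{thm:tradeoff}.

\begin{lemma}\label{lem:trans}
Every $\ML[G_M\cup\{\theta\}]$-formula of size $n$ is equivalent to an $\ML[G_M]$-formula of size $2^{O(n/m)}\cdot(n+m+\hat T(m))^{O(1)}$.
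\end{lemma}

\section{Lower Bounds on Stretched Models}\label{sec:lower}

We take a model on which nested exclusive ors are hard for $\ML$, and stretch each world into a path of length $m$. We then attach worlds that satisfy all instances of $A$ of small modal depth. On the resulting model, the connectives of $G_M$ are of no use to a small formula.

\subsection{The Base Model}

The model $\mathcal A$ has two variables $p,p'$ and consists of disjoint finite sets of worlds $\mathbb A_i,\mathbb B_i$ for $i\ge0$. The sets $\mathbb A_0$ and $\mathbb B_0$ contain one world each. These two worlds have no successors and falsify $p'$. The variable $p$ holds in the world of $\mathbb A_0$ and nowhere else. Further,
\begin{align*}
\mathbb A_{i+1}&:=\{(1,\mathbb B_i)\}\cup\{(0,\mathbb B_i\cup\{x\})\mid x\in\mathbb A_i\},\\
\mathbb B_{i+1}&:=\{(0,\mathbb B_i)\}\cup\{(1,\mathbb B_i\cup\{x\})\mid x\in\mathbb A_i\},
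\end{align*}
where the world $(e,Z)$ has the successor set $Z$ and satisfies $p'$ exactly if $e=1$.

A formula \emph{separates level $i$} if it is true throughout $\mathbb A_i$ and false throughout $\mathbb B_i$. If $\varphi_0:=p$ and $\varphi_{i+1}:=\Diamond\varphi_i\oplus p'$, then $\varphi_i$ separates level $i$. The next lemma is a version of the lower bound for bi-implication in~\cite{BKS25}.

\begin{lemma}\label{lem:base}
Every $\ML$-formula that separates level $i$ has at least $2^i$ occurrences of $p$.
\end{lemma}

\subsection{Model Construction}

Fix $m\ge1$, an integer $N$ with $1\le N<T(m)$, and the guards $b,b'$ of an $M$-pair. Finite games are determined, so Adam has a strategy on input $m$ that avoids the accepting state for $N$ rounds. Extend it arbitrarily to later rounds. Let $H\subseteq V^*$ be the set of finite plays consistent with it, and let $\epsilon$ be the empty play. The model $\mathcal N$ has the following worlds.
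\begin{enumerate}
\item \emph{Chain worlds} $\ell_0,\ell_1,\dots$. The world $\ell_0$ has no successor, and $\ell_i$ is the only successor of $\ell_{i+1}$.
\item A world $o$, which is a successor of every world outside the chain, including itself. To \emph{give the mark} $\kappa_i$ to a world outside the chain means to make $\ell_i$ one of its successors.
\item \emph{Cell worlds} $(w,\eta)\in\Gamma^\omega\times H$. Such a world is given the marks of $\cell$ and of the first letter of $w$. It has a $t$-link to $(w',\eta)$, where $w'$ is $w$ without its first letter. It has a $v$-link to $(\Lambda_v(w),\eta v)$ whenever $\eta v\in H$.
\item For each link name $r$ and each cell world $y$, one \emph{link world} with the mark $r$ and the successor $y$. An \emph{$r$-link to $y$} is an edge to this link world.
\item \emph{Data worlds} $(x,k)$ for $x\in\mathcal A$ and $0\le k\le m$. There is an edge from $(x,k)$ to $(x,k-1)$ for $k\ge1$, and an edge from $(x,0)$ to $(x',m)$ for each successor $x'$ of $x$.
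\end{enumerate}
The data world $(x,k)$ is given the mark $\iota$ if $k<m$, and the mark $c$ if $k=0$ and $x\models p'$. All data worlds are given the same finite set of odd marks, chosen to make $b\wedge\neg b'$ true. The world $(x,k)$ has an $\rin$-link to $(\one^k\blank^\omega,\epsilon)$. The world $(x,m)$ also has $\rst$-links to all worlds of
\[
\mathcal S:=\{(\blank^s\start\one^m\blank^\omega,\epsilon)\mid0\le s\le N\}\cup\{(\blank^\omega,\epsilon)\},
\]
and $u$-links to all worlds of the closure $\mathcal U$ of $\mathcal S$ under $t$-links and $v$-links. The variable $p$ holds only in $(x,0)$ for $x\in\mathbb A_0$. A variable $q$ holds exactly in the data worlds, and all other variables are false everywhere.

The formula $\Diamond^i\top\wedge\Box^{i+1}\bot$ holds only in $\ell_i$, and $\ell_{i+1}$ falsifies $\Diamond^{i+2}\top$. Hence every world satisfies exactly the marks it was given, and the $r$-steps of $\mathcal N$ are exactly the $r$-links.

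\subsection{Small Formulas on our Models}

The only axiom that can fail in a data world is (A6), because $\mathcal S$ stops at $N$ leading blanks. But formulas of small depth cannot tell $N$ blanks from infinitely many.

\begin{lemma}\label{lem:axioms}
If $3D+1\le N$ and $\chi$ has modal depth at most $D$, then $A(\chi)$ holds in all data worlds of $\mathcal N$.
\end{lemma}

This disables $\flip$. The last two arguments of $\step$ have no effect either, since a data world has at most one inner successor. We can therefore return to the base model.

\begin{lemma}\label{lem:collapse}
Let $3D+1\le N$, and let $\psi$ be an $\ML[G_M\cup\{\theta_{b'}\}]$-formula of modal depth at most $D$. For each $k\in\{0,\dots,m\}$ there is an $\ML$-formula $\psi^k$, with no more occurrences of $p$ than $\psi$, such that for all $x\in\mathcal A$,
\[
\mathcal N,(x,k)\models\psi\quad\text{if and only if}\quad\mathcal A,x\models\psi^k.
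\]
\end{lemma}

Together with Lemma~\ref{lem:base}, this yields the second part of Theorem~\ref{thm:tradeoff}.

\section{From Running Times to Gaps}\label{sec:appl}

\subsection{Applications for Growth Rates}

Admissibility is necessary because formulas can be translated piece by piece, and because equivalence can be decided in polynomial space.

\begin{lemma}\label{lem:necessary}
For all bases $F,G$, the function $1+\lceil\log\gap_{F,G}\rceil$ is admissible. In particular, $\gap_{F,G}(n)=2^{O(n)}$. Moreover, $\gap_{F,G}(n)$ is computable from $F$, $G$ and $n$.
\end{lemma}

Conversely, we choose a machine for which $2^{n/m}$ and $T(m)$ balance at $m\approx n/h(n)$.

\begin{lemma}\label{lem:sufficient}
For every admissible $h$ there is a machine $M$ such that $\gap_{F,F'}=2^{\Theta(h)}$ for every $M$-pair $(F,F')$.
\end{lemma}

\subsection{Applications for Undecidability}

\begin{lemma}\label{lem:extremes}
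Let $(F,F')$ be an $M$-pair.
\begin{enumerate}
\item $\gap_{F,F'}$ is polynomially bounded if and only if $T$ is everywhere finite and polynomially bounded.
\item $\gap_{F,F'}(n)=2^{\Omega(n)}$ if and only if $T(m)=\infty$ for some $m$.
\end{enumerate}
\end{lemma}

\section{Conclusion}\label{sec:concl}

Up to a polynomial, the succinctness gaps between finite bases for $\mathbf K$ are exactly the functions $2^h$ with $h$ admissible. The alternative between polynomial and exponential cost that holds for Boolean connectives therefore fails for modal ones, and so does its decidability. Our connectives are built for the purpose. Theorem~\ref{thm:undec} does not exclude effective classifications for restricted families, such as the boxes defined by languages in~\cite{Sch14}, but it shows that some restriction is needed. Our proofs concern the class of all Kripke models. We leave open the corresponding description for transitive models and for temporal logics.

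\appendix

\section{Proofs of Results in the Main Paper}

\subsection{Proofs for Section~\ref{sec:upper} (Upper Bounds)}

\subsubsection*{Proof of Lemma~\ref{lem:cert}.}
Put $\tau:=\hat T(m)$, $R:=7\tau+m+1$, and $w_k:=\blank^{3\tau}\start\one^k\blank^{3\tau}$ for $1\le k\le m$. Then $\tau+|w_k|\le R$. For finite words define $\word\epsilon:=\top$ and $\word{aw}:=a\wedge[t]\word w$, so that $\word{a_0\dots a_{l-1}}\equiv\bigwedge_{i<l}[t]^ia_i$. Let
\[
Y:=\{[t]^ia\mid 0\le i\le R,\ a\in\Gamma\},\qquad\beta:=\bigwedge_{\chi\in Y}B(\chi).
\]
The set $X$ consists of $Y$, the formulas $\word w$ for all suffixes $w$ of the words $w_k$, and the formulas $\dia*^i\neg\beta$ for $0\le i\le R$. Its total size is polynomial in $m+\tau$.

We show by induction on $k\le m$ that
\[
\pi_k\models\iota\wedge\dia\rin\word{\one^k\blank^{3\tau}}.
\]
For $k=0$, use (A2) and then $3\tau$ instances of (A3). Now let $k\ge1$, and let $x$ be a world of any model with $x\models\pi_k$. By induction, $x\models\Di\dia\rin\word{\one^{k-1}\blank^{3\tau}}$. Hence (A4) gives $x\models\dia\rin\word{\one^k\blank^{3\tau}}$. Also, (A2) gives $x\models\neg c$, which is the second assertion of the lemma. It remains to refute the assumption $x\models\neg\iota$.

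Under this assumption, (A5) and $3\tau$ instances of (A6) yield an $\rst$-step from $x$ to a world $y_0\models\word{w_k}$. By (A8), $x\models\neg\dia u\neg\beta$. If $i\le R$ and $x\models\neg\dia u\dia*^i\neg\beta$, then (A7) gives both $x\models\neg\dia u\dia*^{i+1}\neg\beta$ and $x\models\neg\dia\rst\dia*^i\neg\beta$. Therefore $\beta$ holds in every world reachable from $y_0$ by at most $R$ steps with names in $\{t\}\cup V$.

\emph{Claim.} Let $y$ be at most $\tau$ such steps from $y_0$, and let $y\models\word w$ with $3\le|w|\le|w_k|$. Then $y\models[v]\word{\Lambda_v(w)}$ for all $v\in V$.

To see this, let $a$ be the letter at position $i$ of $\Lambda_v(w)$, counting from $0$. The formula $\beta$ holds in all worlds at most $i$ $t$-steps from $y$. So (B2) gives $y\models[t]^i[v]a$. The instances of (B3) for $z=a,[t]a,\dots,[t]^{i-1}a$ move $[v]$ to the front, one position at a time. Thus $y\models[v][t]^ia$, which proves the claim.

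Now let Eve follow a strategy that forces acceptance of $k$ within $\tau$ rounds. Suppose that we have reached the world $y_r$ and she chooses the bit $e$. By (B1), there is a $v$-step from $y_r$ to some $y_{r+1}$ with $v\in\{e0,e1\}$. Let Adam answer accordingly. After some number $r\le\tau$ of rounds, $M$ is in the accepting state. By the claim and the window property, $y_r\models\word w$, where $w$ lists the cells $-3\tau+2r,\dots,k+3\tau-r$ of the configuration reached. These include the cells $-r,\dots,r$, and hence the head. So $y_r\models[t]^ia$ for an accepting letter $a$ and some $i<|w_k|$. By (B1), there is a world $i$ $t$-steps from $y_r$. It satisfies both $a$ and $\beta$, contradicting (B4).\qed

\subsubsection*{Proof of Lemma~\ref{lem:change}.}
Put $\xi_0:=\xi$ and, for $1\le i\le l$,
\[
\xi_i:=\flip\big(\xi_{i-1},\ (\nu\oplus\nu')\wedge A(\chi_1)\wedge\dots\wedge A(\chi_{i-1}),\ \chi_i,\ \bot\big).
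\]
The formulas $\xi_{i-1}$ and $\xi_i$ differ in a world exactly if $\nu$ and $\nu'$ differ there and $i$ is the first index for which $A(\chi_i)$ fails. By assumption, such an index exists wherever $\nu$ and $\nu'$ differ. Hence $\xi_l\equiv\xi\oplus\nu\oplus\nu'\equiv\varphi\oplus\nu'$. The formula $\xi_l$ contains $\xi$ once, and $|A(\chi)|=O(|\chi|)$, which gives the size bound.\qed

\subsubsection*{Proof of Lemma~\ref{lem:trans}.}
First replace every $\Diamond\psi$ by $\step(\psi,\top,\top,\top)$. This multiplies the size by at most four, so we may assume that the given formula has size $n$ and contains no $\Diamond$-node. In each compound subformula, choose one argument of maximal size and call it \emph{heavy}. The other arguments are \emph{light}.

For each subformula $\varphi$ we define a set $I(\varphi)\subseteq\{0,\dots,m\}$ and an $\ML[G_M]$-formula $\varphi^*$ with
\[
\varphi^*\equiv\varphi\oplus\mu_{I(\varphi)}.
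\]
Then $\varphi^\circ:=\varphi^*\oplus\mu_{I(\varphi)}$ is equivalent to $\varphi$. If $\varphi$ is a variable or $\top$, put $\varphi^*:=\varphi$ and $I(\varphi):=\emptyset$. Otherwise let $\chi_1,\chi_2,\dots$ be the arguments of $\varphi$, let $\psi$ be the heavy one, and write $I:=I(\psi)$ and $\mu:=\mu_I$.

\begin{enumerate}
\item \emph{$\varphi$ is a negation, or a $\flip$ with $\psi=\chi_1$.} Apply the same connective to $\psi^*$ and to $\chi_i^\circ$ for the light $\chi_i$. Put $I(\varphi):=I$. This is correct because both connectives commute with $\oplus\,\mu$ in their first argument.

\item \emph{$\varphi$ is a conjunction, a disjunction, or a $\step$ with $\psi=\chi_2$.} Then $\varphi\equiv\ite(\alpha,\psi,\alpha')$, where $\alpha$ and $\alpha'$ arise by substituting the $\chi_i^\circ$ for the light $\chi_i$ into fixed $\ML$-formulas. Put $\varphi^*:=\ite(\alpha,\psi^*,\alpha'\oplus\mu)$ and $I(\varphi):=I$.

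\item \emph{$\varphi$ is a $\flip$ with $\psi=\chi_2$.} Put $I(\varphi):=\emptyset$ and
\[
\varphi^*:=\ite\big(A(\chi_3^\circ\oplus\chi_4^\circ),\ \chi_1^\circ,\ \flip(\psi^*,\chi_1^\circ\oplus\mu,\chi_3^\circ,\chi_4^\circ)\big).
\]
Where the instance of $A$ holds, this has the value of $\chi_1$. Elsewhere it has the value of $(\psi\oplus\mu)\oplus(\chi_1\oplus\mu)\equiv\chi_1\oplus\psi$.

\item \emph{$\varphi$ is a $\flip$ or a $\step$ whose third or fourth argument is heavy.} By symmetry let $\psi=\chi_3$. Apply the same connective to $\chi_1^\circ,\chi_2^\circ,\psi^*,\chi_4^\circ\oplus\mu$, and put $I(\varphi):=\emptyset$. The exclusive or of the last two arguments is unchanged.

\item \emph{$\varphi=\theta(\psi)$.} Then $\psi^*\equiv\varphi\oplus(c\oplus\mu)$. Let $I(\varphi)$ be the symmetric difference of $I$ and $\{0\}$. Where $\ok$ holds, $c$ agrees with $\pi_0$, and by Lemma~\ref{lem:cert} it excludes $\pi_1,\dots,\pi_m$. Hence $\ok\models(c\oplus\mu)\leftrightarrow\mu_{I(\varphi)}$. Obtain $\varphi^*$ from $\psi^*$ by Lemma~\ref{lem:change}, using the formulas of $X$.

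\item \emph{$\varphi$ is a $\step$ with $\psi=\chi_1$, and $m\notin I$.} Put
\[
\zeta:=\chi_3^\circ\oplus\chi_4^\circ,\qquad
\nu:=\Di\zeta\oplus\Di(\zeta\oplus\mu),\qquad
\xi:=\step(\psi^*,\chi_2^\circ\oplus\nu,\zeta,\mu).
\]
Since $\mu\models\iota$, we have $\Diamond(\neg\iota\wedge\psi^*)\equiv\Diamond(\neg\iota\wedge\psi)$. Where this formula holds, $\xi$ has the value of $\chi_2\oplus\nu$. Elsewhere it has the value of
\[
\Di(\psi\oplus\zeta)\oplus\Di(\zeta\oplus\mu)\ \equiv\ \big(\Di(\psi\oplus\zeta)\oplus\Di\zeta\big)\oplus\nu.
\]
So $\xi\equiv\varphi\oplus\nu$. We now change the mask twice.

Where $A(\zeta)$ and $A(\mu)$ hold, all inner successors agree on $\zeta$ and on $\mu$, by (A1). There $\nu$ agrees with $\Di\mu$, which is equivalent to $\Diamond\mu$. So Lemma~\ref{lem:change}, with the two formulas $\zeta$ and $\mu$, turns $\xi$ into a formula equivalent to $\varphi\oplus\Diamond\mu$. Next put $I(\varphi):=\{k+1\mid k\in I\}$. Then $\ok\models\Diamond\mu\leftrightarrow\mu_{I(\varphi)}$, and Lemma~\ref{lem:change} with the formulas of $X$ yields $\varphi^*$. This second change does not copy any argument of $\varphi$.

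\item \emph{$\varphi$ is a $\step$ with $\psi=\chi_1$, and $m\in I$.} Put $\varphi^*:=\step(\chi_1^\circ,\chi_2^\circ,\chi_3^\circ,\chi_4^\circ)$ and $I(\varphi):=\emptyset$. We call such a node a \emph{reset}.
\end{enumerate}

All masks have size polynomial in $m+\hat T(m)$. Hence there are a constant $C_1\ge1$ and a bound $P$, polynomial in $m+\hat T(m)$, such that in every case
\[
|\varphi^*|\le e\cdot|\psi^*|+C_1\sum_{\chi_i\text{ light}}|\chi_i^*|+P,
\]
where $e=2$ for resets and $e=1$ otherwise. When we unfold this recurrence, each node of the syntax tree contributes at most $P\cdot C_1^{\,l}\cdot2^{r}$. Here $l$ and $r$ count the light edges and the resets on the path from the root to that node.

A light argument has less than half the size of its parent, so $l\le\log n$. The light edges cut the path into at most $\log n+1$ segments of heavy edges. Put $\max\emptyset:=-1$. Going up a heavy edge increases $\max I$ by at most one. A reset has the empty set, while its heavy argument has $\max I=m$. So two resets in the same segment are more than $m$ edges apart, and $r\le n/m+\log n+1$. For the whole formula $\varphi$ we obtain
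\[
|\varphi^*|\le n\cdot P\cdot C_1^{\log n}\cdot2^{n/m+\log n+1},
\]
and $\varphi^\circ$ is the required translation.\qed

\subsection{Proofs for Section~\ref{sec:lower} (Lower Bounds)}

\subsubsection*{Proof of Lemma~\ref{lem:base}.}
The two worlds of level $0$ differ only in $p$, which settles $i=0$. Let $\psi$ separate level $i+1$. Consider the occurrences of subformulas $\Diamond\chi$ in $\psi$ that are not in the scope of another diamond. Call such an occurrence positive or negative according to whether it is below an even or an odd number of negations.

Let $x\in\mathbb A_i$, and pass from the world $(e,\mathbb B_i)$ to $(e,\mathbb B_i\cup\{x\})$. No variable changes its value. A formula $\Diamond\chi$ can only change from false to true, and it does so exactly if $\chi$ is false throughout $\mathbb B_i$ and true in $x$. For $e=0$, the formula $\psi$ changes from false to true, so a positive occurrence changes. For $e=1$, it changes from true to false, so a negative occurrence changes.

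Consequently, the disjunction of those $\chi$ that come from positive occurrences and are false throughout $\mathbb B_i$ separates level $i$. The same holds for the negative occurrences. By induction, each of the two disjunctions has at least $2^i$ occurrences of $p$, and they come from disjoint parts of $\psi$.\qed

\subsubsection*{Proof of Lemma~\ref{lem:axioms}.}
The world $(x,0)$ has no inner successor. For $k\ge1$, the only inner successor of $(x,k)$ is $(x,k-1)$. Among the data worlds, only those of the form $(x,0)$ can satisfy $c$. This gives (A1) and (A2). The $t$-link of $(\blank^\omega,\epsilon)$ leads to itself, and that of $(\one^k\blank^\omega,\epsilon)$ leads to $(\one^{k-1}\blank^\omega,\epsilon)$. This gives (A3) and (A4). Axiom (A5) concerns only the worlds $(x,m)$, and it holds because $(\start\one^m\blank^\omega,\epsilon)\in\mathcal S$. Axiom (A7) holds by the definition of $\mathcal U$.

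For (A6), we note that $(w,\eta)$ and $(w',\eta)$ are $d$-bisimilar whenever $w$ and $w'$ agree on their first $3d+1$ letters. This follows by induction on $d$. No variable holds in either world, and both have $o$ and the same chain worlds as successors. Their other successors are link worlds with matching names. For $d\ge1$, the targets of matching links have the same play and agree on $3(d-1)+1$ letters. So these targets are $(d-1)$-bisimilar, and hence so are the link worlds.

Now suppose that $\chi$ holds in some $(w,\epsilon)\in\mathcal S$. If $w=\blank^N\start\one^m\blank^\omega$, then $\chi$ also holds in $(\blank^\omega,\epsilon)$, since $3D+1\le N$. So we may assume that $w$ is not this word. Then $(\blank w,\epsilon)$ belongs to $\mathcal S$ and satisfies $\blank\wedge[t]\chi$, which proves (A6).

For (A8), we check $B(\chi)$ in $\mathcal U$. Axiom (B1) holds because Adam's strategy answers each bit of Eve, and (B2) is the definition of $\Lambda_v$. Axiom (B3) holds because $\Lambda_v$ commutes with removing the first letter, and the existence of a $v$-link depends only on the play. For (B4), let $(w,\eta)\in\mathcal U$. By the window property, either $w=\blank^\omega$, or $w$ lists the configuration reached on input $m$ after the play $\eta$, starting from a cell $i\ge2|\eta|-N$. If the first letter of $w$ contains the head, then $i\le|\eta|$, and so $|\eta|\le N$. By the choice of Adam's strategy, this letter is not accepting.\qed

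\subsubsection*{Proof of Lemma~\ref{lem:collapse}.}
Let $Z_k$ be the set of successors of $(x,k)$ other than data worlds and $\ell_0$. It does not depend on $x$, and it contains no inner world. The world $\ell_0$ is a successor of $(x,k)$ exactly if $k=0$ and $x\models p'$. We define $\psi^k$ by induction on $\psi$, for all $k$ at once.
\begin{itemize}
\item Put $p^0:=p$, and $q^k:=\top^k:=\top$ for all $k$. In all other cases a variable becomes $\bot$. The translation commutes with $\neg$, $\vee$ and $\wedge$.
\item Let $\psi=\Diamond\chi$. If some world of $Z_k$ satisfies $\chi$, put $\psi^k:=\top$. Otherwise, for $k\ge1$, put $\psi^k:=\chi^{k-1}$. Otherwise $k=0$, and we put $\psi^0:=\Diamond\chi^m\vee p'$ if $\ell_0\models\chi$, and $\psi^0:=\Diamond\chi^m$ if not.
\item Let $\psi=\theta_{b'}(\chi)$. The guard $b'$ is false in all data worlds, so put $\psi^k:=\bot$.
\item Let $\psi=\flip(\chi_1,\dots,\chi_4)$. By Lemma~\ref{lem:axioms}, $A(\chi_3\oplus\chi_4)$ holds in all data worlds. So put $\psi^k:=\chi_1^k$.
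\item Let $\psi=\step(\chi_1,\dots,\chi_4)$. In a world with at most one inner successor, $\psi$ has the value of $\ite(\Diamond(\neg\iota\wedge\chi_1),\chi_2,\Di\chi_1)$. For $k\ge1$, the set of non-inner successors of $(x,k)$ is $Z_k$. So put $\psi^k:=\chi_2^k$ if some world of $Z_k$ satisfies $\chi_1$, and $\psi^k:=\chi_1^{k-1}$ otherwise. For $k=0$ there are no inner successors. So put $\psi^0:=(\Diamond\chi_1)^0\wedge\chi_2^0$, with $(\Diamond\chi_1)^0$ as in the second item.
\end{itemize}
In each case every argument is used at most once. Hence the number of occurrences of $p$ does not grow.\qed

\subsubsection*{Proof of Theorem~\ref{thm:tradeoff}.}
Part 1 is void if $\hat T(m)=\infty$. Otherwise replace each $\theta_b(\psi)$ by $b\wedge\theta(\psi)$, which increases the size by a constant factor, and apply Lemma~\ref{lem:trans}.

For part 2, write $\Diamond_q\varphi:=\Diamond(q\wedge\varphi)$ and define
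\[
\Phi_0:=p,\qquad\Phi_{i+1}:=\theta_b(\Diamond_q^{m+1}\Phi_i).
\]
Then $|\Phi_j|=1+j(3m+4)\le8jm$. Let $\Delta\ge1$ bound the modal depth of the connectives in $F'$. Suppose that an $\ML[F']$-formula $\psi\equiv\Phi_j$ has size less than $T(m)/(4\Delta)$. Its modal depth is at most $D:=\Delta|\psi|$, and $N:=3D+1$ is less than $T(m)$. Build $\mathcal N$ for these $m$ and $N$.

The paths of $m+1$ edges through data worlds that start in $(x,0)$ end exactly in the worlds $(x',0)$ with $x'$ a successor of $x$. In $(x,0)$, the guard $b$ is true, and $c$ has the value of $p'$ in $x$. By induction on $i$, we get $\mathcal N,(x,0)\models\Phi_i$ if and only if $\mathcal A,x\models\varphi_i$. Hence the formula $\psi^0$ of Lemma~\ref{lem:collapse} separates level $j$, and Lemma~\ref{lem:base} gives $|\psi|\ge2^j$. So part 2 holds for every $C\ge4\Delta$.\qed

\subsection{Proofs for Section~\ref{sec:appl} (Applications)}

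\subsubsection*{Proof of Lemma~\ref{lem:necessary}.}
Write $\gap:=\gap_{F,G}$ and $h:=1+\lceil\log\gap\rceil$.

(H1) The function $\gap$ is non-decreasing by definition. A disjunction of $\lceil n/2\rceil$ different variables has size at most $n$, and every equivalent formula contains all of them. So $\gap(n)\ge n/2$ and $h(n)\ge\log n$.

(H2) Let $r\ge2$ bound the arities in $F$. Let $n\ge2r$ and $a:=\lfloor(n-1)/r\rfloor$, so that $n/(2r)\le a\le n/2$. In a formula of size greater than $n$, choose a minimal subformula of size greater than $a$. Its size is at most $ra+1\le n$. Replace this occurrence by a fresh variable, translate the two resulting formulas separately, and substitute. This shows $\gap(n')\le\gap(n'-a)\cdot\gap(n)$ for $n'>n$. By iteration, for all $n'\ge n$,
\[
\log\gap(n')\le\big(1+\lceil(n'-n)/a\rceil\big)\log\gap(n)\le2r\cdot\frac{n'}n\cdot\log\gap(n).
\]
Hence $h(n')/n'\le(2r+2)\,h(n)/n$. In particular $h(n')/n'$ is bounded, and so a larger constant also covers the finitely many $n<2r$.

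(H3) Equivalence of two $\ML[F\cup G]$-formulas $\varphi,\psi$ can be decided in polynomial space as follows. Take a fresh variable $p_\chi$ for each compound subformula $\chi$, and let $p_\chi:=\chi$ for atomic $\chi$. Let $\delta$ be the conjunction of the $\ML$-formulas $p_\chi\leftrightarrow\gamma(p_{\chi_1},\dots,p_{\chi_l})$ for all compound subformulas $\chi=\gamma(\chi_1,\dots,\chi_l)$, standard connectives included. Let $D$ be the larger of the modal depths of $\varphi$ and $\psi$. Then $\varphi\equiv\psi$ if and only if
\[
\bigwedge_{i\le D}\Box^i\delta\ \to\ (p_\varphi\leftrightarrow p_\psi)
\]
is valid. This formula has polynomial size, and validity in $\mathbf K$ is in PSPACE~\cite{Lad77}.

Now test, for $s=1,2,\dots$, whether each $\ML[F]$-formula of size at most $n$ has an equivalent $\ML[G]$-formula of size at most $s$. It suffices to use $n$ fixed variables, since additional variables in a translation can be replaced by $\top$. This computes $\gap(n)$ in space polynomial in $n+\gap(n)$, which is $2^{O(h(n))}$. The procedure is effective in $F$ and $G$.\qed

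\subsubsection*{Proof of Lemma~\ref{lem:sufficient}.}
For $m\ge1$ put
\[
\sigma(m):=\min\{2^{h(n)}\mid n\ge m\cdot h(n)\},\qquad\text{where }\min\emptyset=\infty.
\]
The function $\sigma$ is non-decreasing, and $\sigma(m)\ge\max\{m,2\}$ by (H1).

The language $L:=\{\one^m\mathtt0^s\mid m\ge1,\ \sigma(m)\le s\}$ is in PSPACE. Indeed, by (H1) only the values $n\le s$ have to be tried. Let $2^{kh(n)}$ be the space bound from (H3). We abandon the computation of $h(n)$ once it uses more than $s^k$ cells, because then $2^{h(n)}>s$.

Every language in PSPACE is accepted by an alternating Turing machine in polynomial time~\cite{CKS81}. The machine $M$ first lets Eve append zeros to its input, at most one per round, until she chooses to stop. It then runs such a machine for $L$. Eve has to write at least $\sigma(m)$ zeros, and this many suffice. Thus, for a constant $k'$,
\[
\sigma(m)\le T(m)\le\hat T(m)\le\sigma(m)^{k'}.
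\]
Let $(F,F')$ be an $M$-pair, and let $C$ be its constant from Theorem~\ref{thm:tradeoff}.

\emph{Upper bound.} If $h(n)>n$, the bound $2^{O(n)}$ of Lemma~\ref{lem:necessary} suffices. Otherwise take $m:=\lfloor n/h(n)\rfloor\ge1$. Then $\sigma(m)\le2^{h(n)}$, $n/m\le2h(n)$, and $m\le n\le2^{h(n)}$. Part 1 of Theorem~\ref{thm:tradeoff} gives $\gap_{F,F'}(n)\le2^{O(h(n))}$.

\emph{Lower bound.} By (H2), there is a constant $C_0$ that satisfies (H2) and also $h(n)\le C_0n$ for all $n$. Take $m:=\lfloor C_0n/h(n)\rfloor+1$, so that $m\le2C_0n/h(n)$. For $n'\le n$ we have $n'/h(n')\le C_0n/h(n)<m$. So every $n'$ with $n'\ge m\cdot h(n')$ exceeds $n$, and therefore $T(m)\ge\sigma(m)\ge2^{h(n)}$. Put $j:=\lfloor n/(8m)\rfloor$. Then $j\ge h(n)/(16C_0)-1$, which is at least $1$ for large $n$. Part 2 of Theorem~\ref{thm:tradeoff} gives
\[
\gap_{F,F'}(n)\ge\min\{2^j,\,2^{h(n)}/C\}=2^{\Omega(h(n))}.
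\]
This proves the lemma.\qed

\subsubsection*{Proof of Lemma~\ref{lem:extremes}.}
We use both parts of Theorem~\ref{thm:tradeoff}. If $T(m)=\infty$, then $\gap_{F,F'}(8jm)\ge2^j$ for all $j$, so the gap is $2^{\Omega(n)}$. If $T$ is everywhere finite, then $\limsup_n\frac1n\log\gap_{F,F'}(n)\le C/m$ for every $m$, so the gap is $2^{o(n)}$. This proves the second statement.

If $T$ is finite and polynomially bounded, the choice $m=n$ gives a polynomial bound on the gap. Conversely, let the gap be polynomially bounded. Then $T$ is finite by the second statement. For large $m$ we have $\gap_{F,F'}(8m^2)<2^m$, so the choice $j=m$ gives $T(m)\le C\cdot\gap_{F,F'}(8m^2)$.\qed

\subsection{Proofs of the Main Results}

\subsubsection*{Proof of Theorem~\ref{thm:rates}.}
Lemma~\ref{lem:necessary} shows that 1 implies 2. Lemma~\ref{lem:sufficient}, applied to the $M$-pairs $(\{\theta\},G_M)$ and $(G_M\cup\{\theta\},G_M)$, shows that 2 implies 3. Statement 1 is immediate from 3.\qed

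\subsubsection*{Proof of Theorem~\ref{thm:orders}.}
We use the standard embedding of a countable partial order into a free Boolean algebra. List $S$ as $s_1,s_2,\dots$ without repetition, and define guards by
\[
b_n:=\Big(\bigvee_{i<n,\ s_i\le_Ss_n}b_i\Big)\vee\Big(\kappa_{2n+1}\wedge\bigwedge_{i<n,\ s_n\le_Ss_i}b_i\Big).
\]
We claim that $s_i\le_Ss_l$ implies $b_i\models b_l$, and use induction on $\max\{i,l\}$. For $i\le l$ this is immediate. For $i>l$, each $b_{i'}$ in the first part of $b_i$ implies $b_l$ by transitivity and induction, and the second part has $b_l$ as a conjunct.

Next fix $i$, and make $\kappa_{2n+1}$ true exactly if $s_i\le_Ss_n$. By induction on $n$, this assignment satisfies $b_n$ exactly if $s_i\le_Ss_n$. So it satisfies $b_i\wedge\neg b_l$ whenever $s_i\not\le_Ss_l$.

Take $M$ from Lemma~\ref{lem:sufficient} and put $F_{s_i}:=G_M\cup\{\theta_{b_i}\}$. If $s_i\le_Ss_l$, then $\theta_{b_i}(x)\equiv b_i\wedge\theta_{b_l}(x)$, which gives a linear translation. Otherwise $(F_{s_i},F_{s_l})$ is an $M$-pair, and its gap is $2^{\Theta(h)}$.\qed

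\subsubsection*{Proof of Theorem~\ref{thm:undec}.}
The two questions ask whether $\exists k\,\forall n\colon\gap_{F,G}(n)\le(2n)^k$ and whether $\exists k\ge1\,\forall n\ge k\colon\gap_{F,G}(n)^k\ge2^n$. Both are in $\Sigma^0_2$, since the gap is computable by Lemma~\ref{lem:necessary}.

For hardness, we map a deterministic machine $M$ to the pair $(G_M\cup\{\theta\},G_M)$ and use Lemma~\ref{lem:extremes}. Two standard $\Sigma^0_2$-complete problems are whether a machine fails to accept some input, and whether a computably enumerable set is finite~\cite{Soa87}. The first of these reduces directly to question 2.

For question 1, it remains to see that polynomial running time is $\Sigma^0_2$-hard (cf.~\cite{Haj79}). Given an enumerator, let $M$ on input $m$ simulate it for $m$ steps. If a new element appears in step $m$, then $M$ idles for $2^m$ further steps. In either case it then accepts. The running time of $M$ is polynomially bounded if and only if the enumerated set is finite.\qed

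\end{document}
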